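# Superlinear Convergence of a Spectral Gradient Method with Inexact Restoration under CPLD and a Łojasiewicz Inequality of Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes-Ruggiero, Martínez and Santos combined spectral projected gradients with inexact restoration. They proved that, if restoration never fails, the directions vanish along a subsequence, whose limit is a KKT point under the CPLD constraint qualification. We modify their method and obtain a rate, assuming that the convex part of the constraints is a polytope and that restoration never fails. Suppose that one limit point satisfies CPLD and the Łojasiewicz inequality with exponent 1/2, and that second derivatives are Lipschitz near it. Then the whole sequence converges with R-order at least 3/2. Strict complementarity, uniqueness of multipliers, second-order sufficiency and isolation of the solution are not required. The Łojasiewicz inequality follows from CPLD for almost every linear perturbation of the objective of a $C^2$ problem. Only first derivatives are used, at the price of at most $2n$ extra derivative evaluations and one singular value decomposition per iteration.

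**Key words:** Inexact restoration, spectral projected gradients, degenerate nonlinear programming, Łojasiewicz inequality, superlinear convergence.

## 1 Introduction

Spectral gradient methods, which go back to Barzilai and Borwein [7], place curvature information in the length of a gradient step. Birgin, Martínez and Raydan [9] carried the idea to convex sets. Gomes-Ruggiero, Martínez and Santos [20] reached nonconvex constraints through the inexact restoration scheme of Martínez and Pilotta [24]. The present paper strengthens the convergence theorem of [20].

The problem is

$$\text{minimize } f(x)\quad\text{subject to } C(x)\le 0,\ \ x\in\Omega, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ of class $C^1$ and $\Omega$ a polytope. An equality constraint is written as two inequalities.

An iteration of [20] first reduces infeasibility and then searches along a spectral gradient projected on the linearized constraints. Theorems 3.9 and 3.11 of [20] assume Lipschitz gradients and successful restorations. They give a subsequence along which the directions tend to zero, and show that its limit is a KKT point under the constant positive linear dependence condition (CPLD).

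Later work improved the global theory. In the method of Fischer and Friedlander [17] the whole sequence of directions vanishes. Bueno and Martínez [11] obtained complexity bounds. Andreani, Ramos and Secchin [3], with a different linearization, reached KKT points under a constraint qualification weaker than CPLD, a direction that we do not pursue.

Fast convergence has needed more structure. For inexact restoration, see the local analysis of [8] and the connection with stabilized SQP in [16]. The Newton-type methods of [22, 27] dispense with constraint qualifications, but impose second-order conditions at individual multipliers. The method of [14] admits nonisolated solutions under a primal-dual error bound. These three methods start near a suitable primal-dual pair. The closest result with purely primal hypotheses is due to Anitescu [5]. It gives local superlinear convergence under the Mangasarian-Fromovitz condition (MFCQ) and quadratic growth at an isolated minimizer, using second derivatives and possibly nonconvex quadratically constrained subproblems.

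For first-order methods, the standard conclusion from quadratic growth, or from the Łojasiewicz inequality with exponent 1/2, is a linear rate [4, 6, 10]. The Barzilai-Borwein step itself fails to be superlinear on an open set of quadratics when $n\ge4$ [23]. Steplengths built from several Ritz values were introduced by Fletcher [19]; see [13, 21] for rates without constraints.

In this work we keep the restoration conditions, the tangent set and the direction of [20]. We use a line search in the style of [17] and redesign the repeated tangent steps of [20, Section 2.3]. For every infinite run of the resulting method we prove the following.

1. With $C^1$ data, the whole sequence of directions tends to zero, and every limit point satisfying CPLD is a KKT point. This is a modest extension of the argument of [17].
2. Suppose that a limit point satisfies CPLD and the Łojasiewicz inequality with exponent 1/2, and that second derivatives are Lipschitz near it. Then the iterates converge to it with R-order at least 3/2. This is the main result (Theorem 3.10).
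3. For $C^2$ data and under CPLD, that inequality follows from quadratic growth. It also holds for almost every linear perturbation of $f$, with the constraints unchanged.

Thus, for almost every linear perturbation of a smooth problem, the constraint qualification used in [20] is enough for superlinear convergence. To our knowledge, no earlier method whose subproblems have only linear constraints has been proved superlinear under the hypotheses of item 2. The algorithm of [20] does not have this property, whatever its spectral parameters (Example 4.1).

The main observation is that the Hessian of the Lagrangian need not be positive definite, or even nonsingular, on the tangent space. It suffices that its rank there be maximal among all multipliers, of either sign. This rests on a classical lemma about spaces of matrices [18].

Section 2 describes the algorithm and Section 3 contains the proofs. Section 4 gives two examples, and Section 5 closes the paper.

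**Notation.**

The norm $\|\cdot\|$ is Euclidean and $|\cdot|$ is a monotone norm on $\mathbb R^m$. We write $t^\pm=\max\{\pm t,0\}$, and

$$h(x)=|C^+(x)|,\qquad \psi(x,\rho)=f(x)+\rho h(x).$$

We put $c_j=C_j$ for $j\le m$ and describe $\Omega$ by affine inequalities $c_j(x)\le0$, $m<j\le M$. A set of indices used as a subscript selects components. The feasible set is $F$. For $x\in F$, let $I(x)=\{j\le M: c_j(x)=0\}$ and

$$\chi(x)=\min_{\mu\ge0}\Big\|\nabla f(x)+\sum_{j\in I(x)}\mu_j\nabla c_j(x)\Big\|.$$

KKT points are the zeros of $\chi$. The projection on a closed convex set $S$ is $P_S$, and $J^\dagger$ is the pseudoinverse of a matrix $J$.

## 2 Main Algorithm

Each iteration produces a safe point $z^k$ by a line search. It may also produce a competitor $w^k$ by repeated tangent steps. Whenever progress is not fast enough, the repetitions are suspended, each time for longer, and their parameters are changed.

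**Algorithm 2.1.** Choose $r\in[0,1)$, positive $\beta,\xi,\rho_{-1}$, bounds $0<\eta_{\min}\le\eta_{\max}$, and $x^0\in\Omega$. Fix a sequence $\{(\zeta^\ell,a_\ell)\}_{\ell\ge1}$ dense in $[0,1]^M\times(0,1]$. Set $k=0$, $\ell=1$, $k_{\rm next}=0$.

**Step 1.** *Restoration.* Find $y^k\in\Omega$ with

$$h(y^k)\le r\,h(x^k),\qquad \|y^k-x^k\|\le\beta h(x^k). \tag{2}$$

If this cannot be done, stop with a restoration failure.

**Step 2.** *Penalty parameter.* Let $\rho_k$ be the first of $\rho_{k-1},2\rho_{k-1},4\rho_{k-1},\dots$ for which

$$\psi(y^k,\rho_k)\le\psi(x^k,\rho_k)-h(x^k). \tag{3}$$

**Step 3.** *Tangent direction and residual.* Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and define

$$\pi_k=\{z\in\Omega: C_j(y^k)+C_j'(y^k)(z-y^k)\le C_j^+(y^k)\ \text{ for all } j \text{ with } C_j(y^k)\ge-\xi\},$$

$$d^k=P_{\pi_k}(y^k-\eta_k\nabla f(y^k))-y^k,\qquad \Delta_k=-\langle\nabla f(y^k),d^k\rangle,\qquad s_k=\sqrt{h(x^k)+\Delta_k}.$$

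If $s_k=0$, stop.

**Step 4.** *Monitoring.* If $w^{k-1}$ was computed and $s_k>\ell^2s_{k-1}^{3/2}$, call iteration $k-1$ a *setback*, set $k_{\rm next}\leftarrow k+\ell$, and then $\ell\leftarrow\ell+1$. In every case put $\ell_k=\ell$.

**Step 5.** *Line search.* Let $t_k$ be the first of $1,1/2,1/4,\dots$ for which $z^k=y^k+t_kd^k$ satisfies

$$\psi(z^k,\rho_k)\le\psi(y^k,\rho_k)-0.1\,t_k\Delta_k. \tag{4}$$

**Step 6.** *Repeated tangent steps.* If $k\ge k_{\rm next}$, compute $w^k\in\Omega$ by Algorithm 2.2 with input $(y^k,s_k,\eta_k,\zeta^\ell,a_\ell)$. Accept $x^{k+1}=w^k$ if

$$\|w^k-y^k\|\le\min\{\ell s_k,\sqrt{s_k}\}\quad\text{and}\quad\psi(w^k,\rho_k)\le\psi(z^k,\rho_k). \tag{5}$$

If $w^k$ was rejected or not computed, put $x^{k+1}=z^k$. Increase $k$ by one and return to Step 1.

### 2.1 Some remarks and elementary properties

The natural choice of $\eta_k$ is the safeguarded Barzilai-Borwein quotient, but the theory covers any choice. Since $y^k\in\pi_k$, the variational inequality of the projection gives

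$$\Delta_k\ge\|d^k\|^2/\eta_{\max}. \tag{6}$$

If $s_k=0$, then $x^k=y^k$ is feasible and $d^k=0$, so $x^k$ is a KKT point.

Step 4 implies $\ell_k\le k+1$ and $\ell_{k+i}\le\ell_k+i$. If $k$ is a setback, then

$$s_{k+1}>\ell_k^2s_k^{3/2}\quad\text{and}\quad x^{j+1}=z^j\ \text{ for } k<j\le k+\ell_k. \tag{7}$$

### 2.2 The repeated tangent steps and their spectral parameters

**Algorithm 2.2.** The input is $(y,s,\eta,\zeta,a)$.

**Step 1.** *Tangent space and multiplier.* Let $W=\{j\le M:c_j(y)\ge-\sqrt s\}$. Obtain $\tilde J$ from $c_W'(y)$ by setting to zero all singular values not exceeding $\sqrt s$. Put

$$\tilde P=\mathrm{Id}-\tilde J^\dagger\tilde J,\qquad p=\operatorname{rank}\tilde P,\qquad \tilde\mu=\zeta_W-(\tilde J^\dagger)^T\big(\nabla f(y)+\tilde J^T\zeta_W\big),$$

$$g(v)=\tilde P\big(\nabla f(v)+c_W'(v)^T\tilde\mu\big),\qquad v^0=y-\tilde J^\dagger c_W(y).$$

If $W$ is empty, the terms involving constraints are omitted.

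**Step 2.** *Steps with the current parameter.* For $i=0,\dots,p-1$, set $v^{i+1}=v^i-\eta g(v^i)$.

**Step 3.** *New spectral parameters.* The $p+1$ vectors $g(v^0),\dots,g(v^p)$ lie in a space of dimension $p$. Choose a unit vector $\alpha$ with $\sum_{i=0}^p\alpha_ig(v^i)=0$, and define

$$q(\lambda)=\sum_{i=0}^p\alpha_i(1-\eta\lambda)^i.$$

**Step 4.** *Steps with the new parameters.* Start from $v=v^p$. For each complex root $\theta$ of $q$ with $|\operatorname{Re}\theta|\ge a$, counted with multiplicity, replace $v$ by $v-g(v)/\operatorname{Re}\theta$.

**Step 5.** *Correction.* Return $w=P_\Omega\big(v-\tilde J^\dagger c_W(v)\big)$.

Derivatives are needed at no more than $2p\le2n$ new points. The components of $\tilde\mu$ and the steplengths of Step 4 may be negative.

Several ingredients are borrowed. The square-root threshold is the identification device of [15]. Using a singular value decomposition to single out one multiplier follows Izmailov and Solodov [22]. The roots of $q$ are a form of Fletcher's Ritz values [19]. Judging several steps by their end point is the watchdog idea [12].

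## 3 Theoretical results

We first prove global convergence, then convergence of the whole sequence, and then the rate. The last subsection examines the Łojasiewicz hypothesis. Constants in $O(\cdot)$ are independent of the iteration index.

### 3.1 The algorithm is well defined

The following assumption holds throughout.

**A1.** $\Omega$ is a nonempty bounded polyhedron, and $f$ and $C$ are continuously differentiable on $\mathbb R^n$.

Let $G>0$ bound $\|\nabla f\|$ and all $\|\nabla C_j\|$ on $\Omega$. Let $\omega$ be a common nondecreasing modulus of continuity of these gradients on $\Omega$.

**Theorem 3.1.** *Steps 2 and 5 of Algorithm 2.1 terminate, and $\rho_k$ changes finitely many times. For each $\varepsilon>0$, the steps $t_k$ with $\|d^k\|\ge\varepsilon$ are bounded away from zero. The same holds for the steps $t_k$ such that $y^k$ and $y^k+d^k$ lie in a fixed ball on which the gradients are Lipschitz.*

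*Proof.* By (2),

$$\psi(y^k,\rho)-\psi(x^k,\rho)\le\big(G\beta-(1-r)\rho\big)h(x^k).$$

So (3) holds once $\rho_k\ge(G\beta+1)/(1-r)$. Only finitely many doublings occur, and $\rho_k\le\bar\rho$ for some $\bar\rho$.

If $d^k=0$, then $t_k=1$. Otherwise take $t\in(0,1]$, and put $z=y^k+td^k\in\pi_k$ and $\tau=t\|d^k\|$. If $G\tau\le\xi$, the constraints omitted from $\pi_k$ hold at $z$. The others satisfy $C_j(z)\le C_j^+(y^k)+\tau\omega(\tau)$. With $K=1+\bar\rho\,|(1,\dots,1)|$, monotonicity of the norm gives

$$\psi(z,\rho_k)\le\psi(y^k,\rho_k)-t\Delta_k+K\tau\omega(\tau).$$

By (6), the test (4) is therefore passed whenever

$$G\tau\le\xi\quad\text{and}\quad K\omega(\tau)\le0.9\,\|d^k\|/\eta_{\max}.$$

Since $\|d^k\|\le\operatorname{diam}\Omega$, termination and the first lower bound follow. For the second, the same computation applies with $\omega(\tau)$ replaced by a constant multiple of $\tau$. $\square$

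### 3.2 Convergence to feasibility and optimality

From now on the algorithm is assumed to generate an infinite sequence. We write $\psi(x)=\psi(x,\rho)$, where $\rho$ is the final penalty parameter.

**Theorem 3.2.** *We have $\sum_kh(x^k)<\infty$, $d^k\to0$ and $s_k\to0$. In particular, all limit points are feasible.*

*Proof.* By (3), (4) and (5), for large $k$,

$$\psi(x^{k+1})\le\psi(x^k)-h(x^k)-0.1\,t_k\Delta_k. \tag{8}$$

Since $\psi$ is bounded on $\Omega$, the series $\sum h(x^k)$ and $\sum t_k\Delta_k$ converge. By (6) and Theorem 3.1, for each $\varepsilon>0$ the inequality $\|d^k\|\ge\varepsilon$ holds only finitely often. Finally, $\Delta_k\le G\|d^k\|$. $\square$

These two proofs remain valid for any compact convex $\Omega$, as in [20], and for any way of choosing $w^k\in\Omega$.

**Definition 1.** A point $x^*\in F$ satisfies *CPLD* if the following holds for every $B\subset I(x^*)$. If the gradients $\{\nabla c_j(x^*)\}_{j\in B}$ are positively dependent, meaning that a nontrivial nonnegative combination vanishes, then $\{\nabla c_j(x)\}_{j\in B}$ are linearly dependent for all $x$ near $x^*$.

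We use two published facts.

**(F1)** A local minimizer of a $C^1$ function on $F$ that satisfies CPLD is a KKT point for that function [2].

**(F2)** If CPLD holds at $x^*$ and $c$ is $C^2$ near $x^*$, then $\operatorname{dist}(x,F)=O(\|c^+(x)\|)$ near $x^*$ [1].

The next consequence of CPLD is standard.

**Lemma 3.3.** *Let $x^*\in F$ satisfy CPLD, and put $I=I(x^*)$. There are an open ball $U$ centered at $x^*$ and a constant $K$ such that:*

*(a) $c_j<0$ on the closure of $U$ for $j\notin I$;*

*(b) for $x\in U$ and $B\subset I$, each $v$ in the cone generated by $\{\nabla c_j(x)\}_{j\in B}$ can be written as $\sum_{j\in B}\mu_j\nabla c_j(x)$ with $\mu\ge0$ and $\sum\mu_j\le K\|v\|$;*

*(c) CPLD holds on $F\cap U$.*

*Proof.* Choose $U$ so that (a) holds and every family that is positively dependent at $x^*$ is linearly dependent throughout $U$. For each remaining family, the convex hull of the gradients at $x^*$ misses the origin. After shrinking $U$, its distance from the origin is at least some $1/K>0$ throughout $U$.

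By Carathéodory's theorem, $v$ is a nonnegative combination of a subfamily that is linearly independent at $x$. That subfamily is of the second kind, which proves (b). A family that is positively dependent at a point of $U$ must be of the first kind, which proves (c). $\square$

**Theorem 3.4.** *Every limit point $x^*$ of $\{x^k\}$ that satisfies CPLD is a KKT point.*

*Proof.* Consider large $k$ with $y^k\in U$. Since $d^k\to0$, the constraints with $j\notin I$ are absent or inactive in the projection that defines $d^k$. Its optimality conditions give $\mu^k\ge0$ with

$$\nabla f(y^k)+\frac{d^k}{\eta_k}+\sum_{j\in I}\mu_j^k\nabla c_j(y^k)=0,\qquad \mu_j^k\big(\langle\nabla c_j(y^k),d^k\rangle-c_j^-(y^k)\big)=0. \tag{9}$$

By Lemma 3.3(b), applied to the constraints active in the projection, the $\mu^k$ can be taken uniformly bounded. As $y^k-x^k\to0$, we may pass to the limit along a subsequence on which $y^k\to x^*$ and $\mu^k$ converges. $\square$

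### 3.3 Convergence of the whole sequence

In Sections 3.3–3.5, $x^*$ is a limit point with the following properties.

**A2.** CPLD holds at $x^*$.

**A3.** $f$ and $C$ have Lipschitz second derivatives near $x^*$.

**A4.** There is $\kappa>0$ such that $f(x)-f(x^*)\le\kappa\,\chi(x)^2$ for all $x\in F$ near $x^*$.

A4 is the Łojasiewicz inequality with exponent 1/2. It does not require $x^*$ to be a minimizer.

Put $f^*=f(x^*)$. By (8), $\psi(x^k)$ eventually decreases, and its limit is $\psi(x^*)=f^*$. For large $k$ we may therefore define

$$\delta_k=\sqrt{\psi(x^k)-f^*}.$$

**Lemma 3.5.** *There is $\varepsilon>0$ such that, for all large $k$ with $\|x^k-x^*\|\le\varepsilon/2$,*

$$s_k^2=O(\delta_k^2-\delta_{k+1}^2)\quad\text{and}\quad\delta_k=O(s_k). \tag{10}$$

*Proof.* Choose $\varepsilon$ so that the closed ball $V$ of radius $2\varepsilon$ about $x^*$ lies in $U$, and so that A3, A4 and (F2) apply on $V$. For the indices considered, $y^k$ and $y^k+d^k$ are within $\varepsilon$ of $x^*$. The first estimate follows from (8) and Theorem 3.1.

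For the second, drop the index $k$ from $y,d,\eta,\mu,\Delta$. Multiplying (9) by $d$ gives

$$\Delta=\|d\|^2/\eta+\sum_{j\in I}\mu_jc_j^-(y).$$

For $u\in F\cap V$, Taylor's formula gives $\langle\nabla c_j(y),u-y\rangle\le c_j^-(y)+O(\|u-y\|^2)$. Also $\langle d,u-y\rangle\le\|d\|^2+\|u-y\|^2/4$. Using (9) and the boundedness of $\mu$, we obtain a constant $K_1>0$ with

$$f(y)-f(u)\le\frac{\langle d,u-y\rangle}{\eta}+\sum_{j\in I}\mu_j\langle\nabla c_j(y),u-y\rangle+O(\|u-y\|^2)\le\Delta+K_1\|u-y\|^2. \tag{11}$$

Fix $\Lambda\ge\max\{2K_1,2G/\varepsilon\}$, and let $u$ minimize $f+\Lambda\|\cdot-y\|^2$ on $F$. Comparing $u$ with a feasible point nearest to $y$, and using (F2), we get

$$\Lambda\|u-y\|^2\le f(y)-f(u)+O(h(y)). \tag{12}$$

Since $f(y)-f(u)\le G\|u-y\|$ and $h(y^k)\to0$, this forces $\|u-y\|<\varepsilon$ for large $k$. So $u\in V$, and (11) and (12) give $\|u-y\|^2=O(s_k^2)$.

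By Lemma 3.3(c) and (F1), $\chi(u)\le2\Lambda\|u-y\|$. Now (11) and A4 yield

$$f(y)-f^*\le\Delta+(K_1+4\kappa\Lambda^2)\|u-y\|^2=O(s_k^2).$$

It remains to note that $\psi(x^k)\le f(y^k)+(G\beta+\rho)h(x^k)$. $\square$

The next proof is the usual capture argument for Łojasiewicz inequalities [6].

**Lemma 3.6.** *The sequence $\{x^k\}$ converges to $x^*$. There is $\gamma\in(0,1)$ such that, for large $k$,*

$$\delta_{k+1}\le\gamma\delta_k,\qquad s_k=O(\delta_k),\qquad\delta_k=O(s_k). \tag{13}$$

*Moreover, $\|x^{k+1}-x^k\|=O(\ell_k\delta_k)$, and this improves to $O(\delta_k)$ when $x^{k+1}=z^k$.*

*Proof.* Whenever (10) holds, so does (13). By (2) and (6), both $\|y^k-x^k\|$ and $\|z^k-y^k\|$ are $O(s_k)$. Together with (5), this gives the stated bounds on the steps for those indices. It also gives $\|x^{k+1}-x^k\|\le K\sqrt{\delta_k}$ for a constant $K$.

Take a large $k$ with $\|x^k-x^*\|\le\varepsilon/4$ and $K\sqrt{\delta_k}/(1-\sqrt\gamma)\le\varepsilon/4$. By induction on $i$, the iterates $x^{k+i}$ stay within $\varepsilon/2$ of $x^*$ and $\delta_{k+i}\le\gamma^i\delta_k$. The steps are summable, so the sequence converges to its limit point $x^*$. $\square$

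### 3.4 Accuracy of the repeated tangent steps

Let $I=I(x^*)$, $J=c_I'(x^*)$ and $T=\ker J$, and let $P$ be the orthogonal projector on $T$. Define

$$L(x,\mu)=f(x)+\langle\mu,c_I(x)\rangle,\qquad A(\mu)=P\,\nabla^2_{xx}L(x^*,\mu)\,P,$$

$$\mathcal M=\{\mu:\nabla f(x^*)+J^T\mu=0\}.$$

No sign is imposed in $\mathcal M$, which is nonempty by Theorem 3.4. The affine map

$$\mu(\zeta)=\zeta_I-(J^\dagger)^T\big(\nabla f(x^*)+J^T\zeta_I\big)$$

sends $\mathbb R^M$ onto $\mathcal M$. Part (b) below is the maximal rank argument of Flanders [18], applied to reduced Hessians.

**Lemma 3.7.** *There are an open ball $Z_0\subset[0,1]^M$ and $\bar a\in(0,1]$ such that, for every $\zeta\in Z_0$, the matrix $A=A(\mu(\zeta))$ has the following properties:*

*(a) its nonzero eigenvalues have modulus at least $2\bar a$;*

*(b) if $u\in T$ and $Au=0$, then the vector $\big(\langle u,\nabla^2c_j(x^*)u\rangle\big)_{j\in I}$ belongs to the range of $J$.*

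*Proof.* The minors of $A(\mu(\zeta))$ are polynomials in $\zeta$. Hence the rank of this matrix equals $\max_{\mu\in\mathcal M}\operatorname{rank}A(\mu)$ on an open dense set. Take $Z_0$ with closure in this set. Constant rank, continuity of eigenvalues and compactness give (a).

For (b), let $\|u\|=1$ and $\nu\in\ker J^T$, and put $E=P\sum_j\nu_j\nabla^2c_j(x^*)P$. Since $\mu(\zeta)+t\nu\in\mathcal M$, we have $\operatorname{rank}(A+tE)\le\operatorname{rank}A$ for all $t$. Thus the quadratic form of $A+tE$ is degenerate on the orthogonal sum $\operatorname{range}A\oplus\mathbb Ru$. Its determinant on that space is

$$t\,\langle u,Eu\rangle\det\big(A|_{\operatorname{range}A}\big)+O(t^2),$$

where an empty determinant equals one. Therefore $\langle u,Eu\rangle=0$. So the vector in (b) is orthogonal to $\ker J^T$. $\square$

Put $Z=Z_0\times(\bar a/2,\bar a)$.

**Lemma 3.8.** *Consider a sequence of inputs of Algorithm 2.2 with $(\zeta,a)\in Z$, $\eta\in[\eta_{\min},\eta_{\max}]$ and $s\to0$. Suppose that $\|y-x^*\|=O(\sigma)$, where $0<\sigma=o(\sqrt s)$. Then, eventually along this sequence,*

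$$\|w-y\|=O(\sigma)\quad\text{and}\quad\psi(w)=f^*+O(\sigma^3).$$

*Proof.* Write $\mu=\mu(\zeta)$ and $A=A(\mu)$. Both are uniformly bounded.

*Identification.* We have $c_I(y)=O(\sigma)$, while the other constraint values stay below a negative constant. So eventually $W=I$. Next, $c_I'(y)=J+O(\sigma)$, and the singular values of these two matrices differ by $O(\sigma)$. As $\sigma=o(\sqrt s)$ and $s\to0$, the truncation gives $\operatorname{rank}\tilde J=\operatorname{rank}J$ and $\tilde J=J+O(\sigma)$, with $\tilde J^\dagger$ bounded. For matrices of equal rank, $\|\tilde J^\dagger-J^\dagger\|\le2\|\tilde J^\dagger\|\|J^\dagger\|\|\tilde J-J\|$ [26]. Consequently,

$$\tilde J^\dagger=J^\dagger+O(\sigma),\qquad\tilde P=P+O(\sigma),\qquad\tilde\mu=\mu+O(\sigma). \tag{14}$$

*Linearization of the steps.* Suppose that $e=v-x^*$ satisfies

$$e=O(\sigma),\qquad e-Pe=O(\sigma^2). \tag{15}$$

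Then $\tilde Pc_I'(v)^T=O(\sigma)$, so replacing $\tilde\mu$ by $\mu$ changes $g(v)$ by $O(\sigma^2)$. Also $\nabla_xL(v,\mu)=\nabla^2_{xx}L(x^*,\mu)e+O(\sigma^2)$. Hence

$$g(v)=Ae+O(\sigma^2).$$

A step $v\mapsto v-\tau g(v)$ with bounded $\tau$ thus replaces $e$ by $(\mathrm{Id}-\tau A)e+O(\sigma^2)$. It preserves (15), because $A$ maps into $T$.

The initial error $e^0=v^0-x^*=P(y-x^*)+O(\sigma^2)$ satisfies (15). There are at most $2n$ steps, all with $|\tau|\le\max\{\eta_{\max},2/\bar a\}$, so these estimates hold uniformly during the procedure. In particular, $g(v^i)=(\mathrm{Id}-\eta A)^iAe^0+O(\sigma^2)$ for $i\le p$, and the choice of $\alpha$ gives

$$q(A)Ae^0=O(\sigma^2). \tag{16}$$

*The spectral parameters.* For a root $\theta$ of $q$, let $\phi_\theta(\lambda)=1-\lambda/\operatorname{Re}\theta$ if the root is used in Step 4, and $\phi_\theta=1$ otherwise. We claim that there is a uniform constant $K\ge1$ such that, for every nonzero eigenvalue $\lambda$ of $A$,

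$$|\phi_\theta(\lambda)|\le K\,\frac{|\lambda-\theta|}{1+|\theta|}. \tag{17}$$

If $|\theta|\ge2\|A\|+1$, the quotient is at least $1/2$, while $|\phi_\theta(\lambda)|\le1+\|A\|/a$. Otherwise $1+|\theta|$ is bounded, and it suffices to show that $|\phi_\theta(\lambda)|\le|\lambda-\theta|/a$. For a used root this follows from $|\operatorname{Re}\theta|\ge a$. For a discarded root, Lemma 3.7(a) gives $|\lambda-\theta|\ge2\bar a-a\ge a$. This proves (17).

Let $q_0$ be the leading nonzero coefficient of $q$, and $\|q\|_1$ the sum of the moduli of its coefficients. Then $\|q\|_1\le|q_0|\prod_\theta(1+|\theta|)$. Moreover, $\|q\|_1$ is bounded away from zero, being a positive continuous function of $(\alpha,\eta)$ on a compact set. Multiplying the inequalities (17), we find that $\Phi=\prod_\theta\phi_\theta$ satisfies

$$|\Phi(\lambda)|\le K^n|q(\lambda)|/\|q\|_1$$

at all nonzero eigenvalues of $A$. The vector $Ae^0$ has no component in $\ker A$, so (16) implies $\Phi(A)Ae^0=O(\sigma^2)$.

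Let now $v$ be the last point of Step 4, and $e=v-x^*$. Then

$$Ae=(\mathrm{Id}-\eta A)^p\,\Phi(A)Ae^0+O(\sigma^2)=O(\sigma^2).$$

By (15) and Lemma 3.7(a),

$$e=u+O(\sigma^2)\quad\text{for some } u\in T\cap\ker A \text{ with } u=O(\sigma). \tag{18}$$

*The correction.* By A3 and (18),

$$c_I(v)=Je+\tfrac12\big(\langle u,\nabla^2c_j(x^*)u\rangle\big)_{j\in I}+O(\sigma^3).$$

So $c_I(v)=O(\sigma^2)$ and, by Lemma 3.7(b), $(\mathrm{Id}-JJ^\dagger)c_I(v)=O(\sigma^3)$. Put $\hat w=v-\tilde J^\dagger c_I(v)$. Then $\hat w-v=O(\sigma^2)$, and (14) gives

$$c_I(\hat w)=c_I(v)+J(\hat w-v)+O(\sigma^3)=O(\sigma^3).$$

Since $\hat w-x^*=u+O(\sigma^2)$ and $Au=0$,

$$f(\hat w)=L(\hat w,\mu)+O(\sigma^3)=f^*+\tfrac12\langle u,Au\rangle+O(\sigma^3)=f^*+O(\sigma^3).$$

The constraints outside $I$ hold at $\hat w$. By Hoffman's bound, the distance to the polyhedron $\Omega$ is at most a constant times the largest violation of its inequalities. So $w-\hat w=O(\sigma^3)$. It follows that $h(w)=O(\sigma^3)$, $f(w)=f^*+O(\sigma^3)$ and $w-y=O(\sigma)$. $\square$

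### 3.5 Superlinear convergence

Lemma 3.8 involves the distance to $x^*$. When solutions are not isolated, this distance depends on the future steps and need not be comparable with $s_k$. The suspensions in Step 4 of Algorithm 2.1 serve to control it. We argue by contradiction from the following hypothesis.

**Hypothesis S.** *There are infinitely many setbacks.*

**Lemma 3.9.** *Suppose that Hypothesis S holds. At a setback $k$, put $\sigma_k=\ell_ks_k$ if $w^k$ was accepted, and $\sigma_k=s_k$ otherwise. Then, along the setbacks, $\|y^k-x^*\|=O(\sigma_k)$ and $\sigma_k=o(\sqrt{s_k})$.*

*Proof.* By (7) and Lemma 3.6, the step of iteration $k+i$ has length $O(\gamma^i\delta_k)$ for $1\le i\le\ell_k$. For $i>\ell_k$ we have $\ell_{k+i}\le2i$, so its length is $O(i\gamma^i\delta_k)$. Summing over $i$ gives $\|x^{k+1}-x^*\|=O(\delta_k)=O(s_k)$.

If $w^k$ was accepted, (5) gives $\|x^{k+1}-y^k\|\le\ell_ks_k$. Otherwise (6) gives $\|x^{k+1}-y^k\|=O(s_k)$. This proves the first assertion. The second follows from $\ell_k\le k+1$ and $s_k=O(\gamma^k)$. $\square$

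**Theorem 3.10.** *Assume A1. Suppose that Algorithm 2.1 generates an infinite sequence with a limit point $x^*$ satisfying A2, A3 and A4. Then $x^*$ is a KKT point, $x^k\to x^*$, and there is $K>0$ such that, for all large $k$,*

$$s_{k+1}\le Ks_k^{3/2}\quad\text{and}\quad\|x^k-x^*\|\le Ks_k.$$

*In particular, $\{x^k\}$ converges with R-order at least $3/2$.*

*Proof.* The first two assertions are Theorem 3.4 and Lemma 3.6.

Suppose that Hypothesis S holds. Then every positive integer equals $\ell_k$ for exactly one setback $k$. The dense sequence $\{(\zeta^\ell,a_\ell)\}$ visits the open set $Z$ infinitely often. Hence infinitely many setbacks use parameters in $Z$, and $\ell_k\to\infty$ along them. For these $k$, Lemmas 3.8 and 3.9 give

$$\|w^k-y^k\|=O(\sigma_k),\qquad\psi(w^k)=f^*+O(\sigma_k^3).$$

We claim that $\psi(x^{k+1})\le\psi(w^k)$ for all large such $k$. This is clear if $w^k$ was accepted. If it was rejected, then $\sigma_k=s_k$, so the first test in (5) holds for large $k$. The second test must then have failed, and $\psi(x^{k+1})=\psi(z^k)<\psi(w^k)$.

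Thus $\delta_{k+1}^2=O(\ell_k^3s_k^3)$ and, by (13),

$$s_{k+1}=O\big(\ell_k^{3/2}s_k^{3/2}\big).$$

As $\ell_k\to\infty$, this contradicts (7). Hypothesis S is therefore false.

Consequently $\ell_k$ is eventually a constant $\ell$, and every sufficiently late iteration computes $w^k$ without being a setback. This means that $s_{k+1}\le\ell^2s_k^{3/2}$. Finally, Lemma 3.6 gives $\|x^k-x^*\|=O\big(\sum_{j\ge k}\delta_j\big)=O(s_k)$. $\square$

Each iteration evaluates derivatives at no more than $2n+1$ points, and $K^2s_{k+1}\le(K^2s_k)^{3/2}$. Hence, after a finite initial stage that depends on the run, accuracy $\varepsilon$ is reached with $O(n\log\log(1/\varepsilon))$ derivative evaluations.

### 3.6 Validity of the Łojasiewicz inequality

The use of Sard's theorem in part (b) below follows Spingarn and Rockafellar [25], who perturb the constraints as well. Here the constraints are fixed and may remain degenerate.

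**Theorem 3.11.** *Let $f$ and $C$ be of class $C^2$.*

*(a) A4 holds at every $x^*\in F$ that satisfies CPLD and quadratic growth, that is, $f(x)\ge f(x^*)+\gamma_0\|x-x^*\|^2$ for some $\gamma_0>0$ and all feasible $x$ near $x^*$.*

*(b) For almost every $b\in\mathbb R^n$, the problem with objective $f-\langle b,\cdot\rangle$ satisfies A4 at every feasible point where CPLD holds.*

*Proof.* We use the notation of Section 3.4. Suppose that CPLD holds at $x^*$ and A4 fails. There are feasible points $u^i\to x^*$ with

$$f(u^i)-f(x^*)>i\,\chi(u^i)^2.$$

By Lemma 3.3, $\chi(u^i)$ is attained by bounded multipliers $\mu^i$ supported in $I(u^i)\subset I$. Put $e^i=u^i-x^*\ne0$. Passing to a subsequence, assume that $I(u^i)=B$ is constant, $\mu^i\to\mu$ and $e^i/\|e^i\|\to u$. Let

$$H=\nabla^2_{xx}L(x^*,\mu),\qquad S=\operatorname{span}\{\nabla c_j(x^*):j\in B\}.$$

The function $L(\cdot,\mu^i)$ agrees with $f$ at $u^i$ and at $x^*$. Expanding it about $u^i$ gives

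$$f(u^i)-f(x^*)=\langle\nabla_xL(u^i,\mu^i),e^i\rangle-\tfrac12\langle e^i,He^i\rangle+o(\|e^i\|^2). \tag{19}$$

Thus $i\chi(u^i)^2<\chi(u^i)\|e^i\|+O(\|e^i\|^2)$, which forces $\chi(u^i)=o(\|e^i\|)$. It follows that $\nabla_xL(x^*,\mu)=0$ and

$$\sum_{j\in B}(\mu_j^i-\mu_j)\nabla c_j(x^*)=\nabla_xL(x^*,\mu^i)=-He^i+o(\|e^i\|).$$

Using also $c_B(u^i)=0$, we conclude that

$$\nabla f(x^*)\in S,\qquad Hu\in S,\qquad u\perp S,\qquad\|u\|=1. \tag{20}$$

(a) By (20), $\langle u,Hu\rangle=0$. Then (19) gives $f(u^i)-f(x^*)=o(\|e^i\|^2)$, contrary to quadratic growth.

(b) For $D\subset\{1,\dots,M\}$, let $N_D$ be the set of points where $c_D=0$ and the gradients indexed by $D$ are linearly independent. When nonempty, it is a $C^2$ manifold of dimension $n-\#D$. The map

$$\Psi_D(x,\lambda)=\nabla f(x)+c_D'(x)^T\lambda$$

is $C^1$ from the $n$-dimensional manifold $N_D\times\mathbb R^D$ to $\mathbb R^n$. Call $(x,\lambda)$ *exceptional* in any of the following cases:

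- (E1) It is a critical point of $\Psi_D$.
- (E2) The vector $c_D'(x)^T\lambda$ is a linear combination of fewer than $\#D$ of the gradients $\nabla c_1(x),\dots,\nabla c_M(x)$.
- (E3) For some $j$, the point $x$ belongs to $\{c_j=0\}\cap N_D$ but is not a density point of this set in $N_D$.

The pairs (E1) have a null image, by Sard's theorem. The pairs (E2) form a Borel set whose section at each $x$ is a finite union of proper subspaces, so this set is null. The pairs (E3) form a null set, by Lebesgue's density theorem. Since $C^1$ maps between manifolds of equal dimension preserve null sets, almost every $b$ is not the image of an exceptional pair for any $D$.

Fix such a $b$, and suppose that A4 fails for the perturbed objective at a CPLD point $x^*$. Then (20) holds with $\nabla f(x^*)-b$ in place of $\nabla f(x^*)$. Choose $D\subset I$ indexing a basis of $T^\perp$, and write

$$\nabla c_j(x^*)=\sum_{l\in D}\alpha_{jl}\nabla c_l(x^*)\quad(j\in I),\qquad\lambda_l=\sum_{j\in I}\mu_j\alpha_{jl}.$$

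Then $b=\Psi_D(x^*,\lambda)$, so this pair is not exceptional. Because (E2) fails, $\dim S=\#D$, that is, $S=T^\perp$. Hence $u\in T$ and $A(\mu)u=0$.

For $j\in I$, the function $c_j-\sum_l\alpha_{jl}c_l$ has zero value and gradient at $x^*$. Because (E3) fails, its zeros have density one in $N_D$ at $x^*$. Its Hessian form must therefore vanish on the tangent space $T$. Otherwise, in a chart of $N_D$, the function would have no zeros near $x^*$ in some open cone.

Multiplying these forms by $\mu_j$ and adding gives $A(\mu)=A(\lambda)$, where $\lambda$ is extended by zeros. So $\nabla^2_{xx}L(x^*,\lambda)u\in T^\perp$, and this vector equals $-c_D'(x^*)^T\dot\lambda$ for some $\dot\lambda$. The nonzero tangent vector $(u,\dot\lambda)$ is then annihilated by the derivative of $\Psi_D$. This is (E1), a contradiction. $\square$

**Corollary 3.12.** *Assume A1, and let $f$ and $C$ have locally Lipschitz second derivatives. For almost every $b$, the following holds for the objective $f-\langle b,\cdot\rangle$. Every infinite run of Algorithm 2.1 that has a limit point satisfying CPLD converges to a KKT point with R-order at least $3/2$, whatever the initial point and the parameters.*

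*Proof.* Combine Theorems 3.10 and 3.11(b). $\square$

## 4 Examples

The first example shows that the algorithm of [20] has to be modified.

**Example 4.1.** Minimize $5x_1^2-4x_2$ on $[-1,1]^2$ subject to $\pm(x_2-x_1^2)\le0$. The origin satisfies CPLD and quadratic growth, hence A2–A4. Run the algorithm of [20] with $r=0$, $\beta\ge1$ and the maximum norm as $|\cdot|$.

Suppose that $y^k=(u,u^2)$ with $0<|u|\le1/(2\beta)$. The points of the tangent set have the form $(u+t,u^2+2ut)$. There $f=u^2+2ut+5t^2$ and $h=t^2$. The Armijo test of [20] and the convexity of $f$ give $f(x^{k+1})\le f(y^k)$. Hence $ut\le0$ and $|t|\le0.4|u|$.

The next restoration moves by at most $\beta t^2\le0.2|t|$. This includes the repeated steps of [20], which must respect (2). Therefore

$$0.52\,|y_1^k|\le|y_1^{k+1}|\le|y_1^k|.$$

By induction, convergence is at best linear, for every choice of the parameters $\eta_k$.

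The second example, modeled on one in [4], combines several degeneracies allowed by Theorem 3.10.

**Example 4.2.** Minimize $x_3+x_4^2$ on $[-1,1]^5$ subject to

$$\pm(x_1^2-x_2^2)\le x_3,\qquad\pm2x_1x_2\le x_3,\qquad x_4\ge0.$$

MFCQ, and hence CPLD, holds at the origin. Feasible points satisfy $x_3\ge(x_1^2+x_2^2)/\sqrt2$ and $x_3\ge x_3^2$, so quadratic growth holds in the first four variables. Theorem 3.11(a) gives A4 for those variables, and the idle variable $x_5$ does not affect it.

The minimizers are not isolated, and the constraint $x_4\ge0$ always has a zero multiplier. On the plane of $(x_1,x_2)$, which consists of critical directions, every Hessian of the Lagrangian has zero trace. So no multiplier satisfies the second-order sufficient condition, even if $x_5$ is removed. For the multiplier of least norm, the Hessian vanishes on that plane. This is why Algorithm 2.1 varies $\zeta$.

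## 5 Final remarks

A modification of the method of [20] turns its subsequential KKT theorem into convergence of the whole sequence with R-order at least 3/2. The constraint qualification and the accuracy asked of the restoration are unchanged. The added hypotheses are a polyhedral $\Omega$, Lipschitz second derivatives near the limit, and a Łojasiewicz inequality that holds for almost every linear perturbation of the objective.

The analysis is asymptotic and assumes exact arithmetic, and no numerical efficiency is claimed. An implementation would need a stable computation of the spectral parameters in Algorithm 2.2. We do not know whether the order 3/2 is sharp for this method, or whether CPLD can be replaced by the error bound (F2) after a change of the tangent set.
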